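# The Price of Variable Selection in Reinforcement Learning Under Unmeasured Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li et al. (2025) learn a stationary policy of the observed state in a confounded partially observable Markov decision process (POMDP) with continuous actions, and propose variable selection as a next step. We show that even the safest-looking selection step has a price, and we determine its order. Call a variable *null* if it evolves independently of the system and affects nothing in it. Suppose that Gaussian null variables with autocorrelation $\rho$ are discarded, that the transition density is at most $K$, and that the effective horizon is $H\gtrsim K^3$. The worst-case loss of normalized optimal value is then of exact order $\min\{1,|\rho|K\log H\}$, however many variables are discarded. If only the policy density is bounded, by $B$, the exact order for $d$ variables is $\min\{1,|\rho|\sqrt{H\min(d,\log B)}\}$. The lower bounds hold in confounded models whose policy values are identified by bridge functions. Consistent variable selection is therefore incompatible with vanishing regret. Moreover, regret of order $\sqrt{d/n}$ is unavoidable even when the system is known and all $d$ observed variables are known to be null.

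## 1 Introduction

Offline reinforcement learning often relies on logs produced by decision makers who saw more than was recorded. Proxy variables can remove the resulting confounding, both for a single decision (Miao et al., 2018) and in POMDPs (Shi et al., 2022; Miao et al., 2022). Li et al. (2025) bring this approach to continuous actions and an infinite horizon. They search a $p$-parameter class of stationary policies of the current observed state, and state a regret bound of order $\sqrt{p/n}$ for $n$ trajectories. Their discussion names selection among the observed state variables as an open direction.

For fully observed systems, selection has a firm basis. A variable that evolves on its own and affects neither the rewards nor the other states can be removed without lowering the optimal value. Dietterich et al. (2018) and Efroni et al. (2022) exploit such exogenous variables, and Ma et al. (2023) find a sufficient state by conditional independence testing. Andersen and Zhao (2025) study which variables must be kept for identification. One might hope to improve the bound of Li et al. in the same way, by removing the irrelevant variables and paying only for the rest.

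Partial observability gives a reason for doubt. Singh et al. (1994) showed that time-dependent policies can beat all stationary memoryless ones, and Sinha et al. (2024) turned this into an algorithm for periodic policies. These are the closest results to ours. They show that a clock can be valuable although it says nothing about the state. Related effects appear in correlation devices for decentralized control (Bernstein et al., 2005) and in ratchets driven by colored noise (Magnasco, 1993). An ordinary covariate, however, is only weakly dependent over time. These works do not say how much such a covariate can be worth, or whether the losses from discarding many of them accumulate.

We make three contributions. First, we show that an ergodic null variable can be discarded safely in every POMDP only if it is independent over time. Second, we prove matching upper and lower bounds on the loss for autoregressive variables, under each of two density bounds implied by the coverage assumption of Li et al. The main upper bound holds on general state spaces and does not depend on the number of variables. Third, we deduce that screening out null variables cannot improve their regret guarantee. The results also have a positive reading. An analyst can simulate a null variable and append it to the log, so our bounds measure how far the optimal policy of Li et al. can be improved in this way without new data.

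## 2 Preliminaries

We use the causal graph of Li et al. (2025). The full state is $X_t=(S_t,O_t)$, where $S_t$ is hidden and $O_t$ is observed. All spaces are standard Borel, and actions and rewards lie in $[0,1]$. The initial law is $\nu$. Given $X_t$, a proxy $W_t$ and an action $A_t\sim\pi^b(\cdot\mid X_t)$ are drawn independently. The reward has mean $r(X_t,A_t)$, and $X_{t+1}\sim \mathbf P(\cdot\mid X_t,A_t)$. The log consists of $n$ independent trajectories of $(O_t,W_t,A_t,R_t)_{t=0}^T$, each followed by $(O_{T+1},W_{T+1})$. We denote the model by $\mathcal M$.

For a discount factor $\gamma\in[1/2,1)$, put $H=1/(1-\gamma)$. The normalized value of a policy is
$$\mathcal J(\pi)=(1-\gamma)\,\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^tR_t\Big]\in[0,1].$$

A **null process** is a stationary process $N=(N_t)_{t\in\mathbb Z}$ that is generated independently of all other randomness and does not enter the transitions, rewards, proxies or behavior policy. Its marginal law is $\mu$. We treat $N_t$ as an additional observed state variable. In the log, the whole process $N$ is independent of all other variables, hidden ones included.

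For $B\in[2,\infty)$, let $\Pi_B$ be the set of policies $\pi(a\mid o)$ with density at most $B$. Let $\Pi_B^+$ be the corresponding set of policies $\pi(a\mid o,z)$ that also see the current value $z$ of $N_t$. For $B=\infty$, all Markov kernels are allowed. The **price** of discarding $N$ is
$$\Delta_B(\mathcal M,N)=\sup_{\pi\in\Pi_B^+}\mathcal J(\pi)-\sup_{\pi\in\Pi_B}\mathcal J(\pi).$$
Each $\pi\in\Pi_B^+$ has an averaged version $\bar\pi(\cdot\mid o)=\int\pi(\cdot\mid o,z)\,\mu(dz)$ in $\Pi_B$. A uniform bound on $|\mathcal J(\pi)-\mathcal J(\bar\pi)|$ therefore bounds the price.

Throughout, $c$ and $C$ denote positive absolute constants, and $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants.

## 3 Methodology

Section 3.1 constructs the models used in the lower bounds. Section 3.2 equips them with confounding and proxies. Section 3.3 explains why policy gradients do not reveal the value of a null variable. All proofs are in the supplementary material.

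### 3.1 Counter Models

We begin with a continuous-action version of a two-state example of Singh et al. (1994). Let $O_t$ be constant, let $S_0$ be uniform on $\{-1,1\}$, and set
$$\mathbb P(S_{t+1}=1\mid S_t,A_t)=A_t,\qquad R_t=\tfrac12\{1-S_t(2A_t-1)\}.\tag{3.1}$$
This model rewards alternation. A policy that ignores $N$ plays i.i.d. actions and earns at most $1/2$. If $N$ is a standard Gaussian autoregression with coefficient $\rho<0$, the policy $A_t=\mathbf 1\{N_t>0\}$ earns $1/2+(\gamma/\pi)\arcsin|\rho|$. For $\gamma=0.9$ and $\rho=-1/2$, this is $0.65$.

The next construction amplifies the effect and handles either sign of $\rho$. Split $[0,1]$ into equal intervals labeled by a finite alphabet $\Sigma$, and call the label of the interval containing an action its *letter*. Fix an integer $m\ge1$ and a function $\xi:\Sigma^3\to\{-1,0,1\}$ such that
$$\xi(b_1,b_2,b_3)=-\xi(b_1,b_3,b_2).\tag{3.2}$$

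The **counter model** reads letters in consecutive blocks of three. Its hidden state consists of the unfinished block and a counter in $\{-m,\dots,m\}$, which starts at zero. After each block, the counter moves by the value of $\xi$ on that block, unless it has already reached $\pm m$. The reward is $(1+\text{counter}/m)/2$, and $O_t$ is constant. There are $(1+|\Sigma|+|\Sigma|^2)(2m+1)$ states.

Under a policy that ignores $N$, the letters are i.i.d., so (3.2) makes the counter a martingale. **Every such policy has value exactly $1/2$.** Serially dependent letters can create a drift.

The symmetry (3.2) is a variant of the fair-coin construction of von Neumann (1951). We also borrow from Hellman and Cover (1970) the idea of moving a finite counter only on extreme observations.

### 3.2 Identification Results

Let $N$ be Markov and append it to the observed state. We call a finite-state model **proximal** if it has the following properties.

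- It satisfies Assumptions 1–3 and 4(a) of Li et al. (2025). These are the Markov property, the two proxy conditions, and completeness of the previous observed state and action for the hidden state.
- Under the behavior policy, the density of $(X_t,A_t)$ is bounded above and away from zero.
- Every policy has a bounded $Q$-bridge. This is a function of $(O_t,N_t,W_t,A_t)$ whose conditional mean given $(X_t,N_t,A_t)$ is the $Q$-function.

In such a model, their bridge equation identifies the value of every policy with a density, whether or not the policy uses $N$. Their Assumption 4(b) serves to establish the existence of bridges. Our finite-state models do not satisfy it, and we construct the bridges directly.

**Proposition 3.1.** *For every counter model and $\varepsilon\in(0,1)$, there is a proximal model on the same states in which the behavior policy depends on the hidden state and every policy value differs from the original by at most $2\varepsilon$.*

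### 3.3 Policy Learning

A selection rule might examine the policy gradient in place of conditional independence. This does not help.

**Proposition 3.2.** *For any model, any null process, $\pi_0\in\Pi_B$ and $\pi\in\Pi_B^+$,*
$$\big|\mathcal J((1-\varepsilon)\pi_0+\varepsilon\pi)-\mathcal J((1-\varepsilon)\pi_0+\varepsilon\bar\pi)\big|\le H^2\varepsilon^2,\qquad \varepsilon\in[0,1].$$

Thus, at a policy that ignores $N$, using $N$ brings no first-order gain. In a counter model, every such policy is a stationary point of $\mathcal J$ over the larger class $\Pi_B^+$.

## 4 Theoretical Results

We first determine which null processes are safe to discard. We then give sharp bounds on the price and derive their consequences for regret.

**Theorem 4.1.** *Let $N$ be an ergodic null process. If $N$ is i.i.d., then $\Delta_B(\mathcal M,N)=0$ for all $\mathcal M$, $B$ and $\gamma$. Otherwise $\sup_{\mathcal M}\Delta_\infty(\mathcal M,N)\to1$ as $\gamma\to1$, even when the supremum is over finite-state models.*

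Any serial dependence is therefore worth almost the whole reward range in some model with a long enough horizon. The quantitative results use two assumptions.

**Assumption I.** $N_t\in\mathbb R^d$ has law $\mu=\mathcal N(0,I_d)$ and satisfies $N_{t+1}=\rho N_t+\sqrt{1-\rho^2}\,\epsilon_{t+1}$, with i.i.d. standard Gaussian innovations and $|\rho|\le1/2$.

**Assumption II.** There is a probability measure $\lambda$ on the state space with respect to which $\nu$ and every $\mathbf P(\cdot\mid x,a)$ have densities at most $K$.

Assumption II concerns only the retained variables. On spaces of unit volume, Assumption 10 of Li et al. implies it with $K=p_{\max}$, and also bounds the policy density by $p_{\max}/p_{\min}$. Every model with $k$ states satisfies Assumption II with $K=k$. The assumption implies no bound on the mixing time.

**Theorem 4.2.** *Suppose Assumption I holds, and let $B\in[2,\infty]$.*

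*(i) Under Assumption II, every $\pi\in\Pi_B^+$ satisfies*
$$|\mathcal J(\pi)-\mathcal J(\bar\pi)|\le C|\rho|K\log(eKH).$$

*(ii) Let $K\ge21$ and $K_*=\min(K,\sqrt H)$. Some proximal model satisfying Assumption II has*
$$\Delta_B(\mathcal M,N)\ge c\min\{1,\ |\rho|K_*\log(eH/K_*^2)\}.$$
*The gain is achieved by a policy that thresholds one coordinate of $N_t$.*

*In particular, for $21\le K\le21H^{1/3}$ and every $d\ge1$,*
$$\sup_{\mathcal M\text{ satisfying Assumption II}}\Delta_B(\mathcal M,N)\asymp\min\{1,\ |\rho|K\log H\}.$$

In this range, discarding one null variable can cost as much, up to a constant, as discarding any number of them. For fixed $K$ and small $|\rho|$, the worst-case price reaches a constant when $\log H$ is of order $1/|\rho|$.

Part (i) is related to the bound of O'Cinneide (1993), by which relative errors of size $\varepsilon$ in a $k$-state transition matrix change the stationary law by $O(k\varepsilon)$. That bound does not apply here, because the state space is general and the Gaussian likelihood ratio is unbounded. Our proof combines hypercontractivity with a bound on how often the value function crosses its own quantiles.

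The next theorem drops Assumption II and bounds only the policy density.

**Theorem 4.3.** *Under Assumption I, for every $B\in[3,\infty]$,*
$$\sup_{\mathcal M}\Delta_B(\mathcal M,N)\asymp\min\Big\{1,\ |\rho|\sqrt{H\min(d,\log B)}\Big\}.$$
*The lower bound is attained by proximal models.*

This result separates discrete from continuous actions. For a finite action set, the upper bound holds with $B$ equal to the number of actions, so it is free of $d$. With one unrestricted continuous action, the price is of order $\min\{1,|\rho|\sqrt{dH}\}$.

We now turn to learning. For $\hat\pi\in\Pi_B^+$, write $\operatorname{Reg}(\hat\pi)=\sup_{\pi\in\Pi_B^+}\mathcal J(\pi)-\mathcal J(\hat\pi)$.

**Corollary 4.1.** *In the model of Theorem 4.2(ii), suppose that a learned policy $\hat\pi$ ignores $N$ with probability at least $1-\alpha$. Then, for all $n$ and $T$,*
$$\mathbb E\operatorname{Reg}(\hat\pi)\ge c(1-\alpha)\min\{1,\ |\rho|K_*\log(eH/K_*^2)\}.$$

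This holds because regret is nonnegative and is at least the price whenever $\hat\pi\in\Pi_B$. All candidate variables in this model are null. The corollary therefore covers every procedure that consistently removes null variables, and every procedure that controls their false discovery rate at level $\alpha$.

A procedure that keeps the null variables must instead pay to learn their dynamics.

**Theorem 4.4.** *Let $\mathcal M$ be the model (3.1), with any behavior policy and proxy. Let $d\ge2$ and $B\in[2,\infty]$. Suppose the learner knows $\mathcal M$ and knows that $N$ is null. Then*
$$\inf_{\hat\pi}\ \sup_N\ \mathbb E\operatorname{Reg}(\hat\pi)\ge c\min\Big\{1,\sqrt{\frac d{n(T+1)}}\Big\},$$
*where the supremum is over stationary Gaussian first-order vector autoregressions with marginal law $\mathcal N(0,I_d)$.*

The competing policies in the proof threshold a linear function of $N_t$, and so have $p=d$ parameters. For fixed $T$, the order $\sqrt{p/n}$ thus arises from null variables alone. If $S_t$ were observed, the same learner would have zero regret without any data.

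## 5 Discussion

For stationary policies in a POMDP, a variable can be irrelevant to the system and still matter for the optimal value. The cause is partial observability combined with the memoryless policy class. Proposition 3.1 shows that the loss persists when confounding is fully corrected by proxies. These results do not contradict an in-class regret bound. They show that selection changes the benchmark by an amount that no sample size can repair. Variables should therefore be compared through the optimized values of the policy classes they generate.

Some questions remain. We have not optimized the constants. The two bounds in Theorem 4.2 need not match when $K$ approaches or exceeds $\sqrt H$, and we have not determined the joint dependence on $K$, $B$ and $d$ in that range. It would also be useful to price variables that affect nothing but respond to past actions, since these can serve as memory.

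## Supplementary Material

### A Upper Bounds

Norms of functions of $N_t$ are taken under $\mu$. We use two published facts, both valid in every dimension.

- **Hypercontractivity** (Nelson, 1973). Let $T_s$ multiply the Hermite component of degree $l$ by $s^l$. Then $\|T_sf\|_2\le\|f\|_{1+s^2}$ for $s\in[0,1]$.
- **Entropy contraction** (Gross, 1975; Bakry et al., 2014, Theorem 5.2.1). If one step of the recursion in Assumption I maps a law $\mu_0$ to $\mu_1$, then $\mathrm{KL}(\mu_1\|\mu)\le\rho^2\,\mathrm{KL}(\mu_0\|\mu)$.

In this section we write $\rho$ for $|\rho|$. We take $\rho>0$, since the case $\rho=0$ is covered by Theorem 4.1.

**Lemma A.1.** *For $\theta\in[\rho,1]$ and $\phi,\psi\in L^2(\mu)$,*
$$|\operatorname{Cov}(\phi(N_0),\psi(N_1))|\le(\rho/\theta)\,\|\phi\|_{1+\theta}\|\psi\|_{1+\theta}.\tag{A.1}$$
*If $\phi$ and $\psi$ are nonzero and $\Lambda:=1+\log\dfrac{\|\phi\|_2\|\psi\|_2}{\|\phi\|_1\|\psi\|_1}\le1/\rho$, then*
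$$|\operatorname{Cov}(\phi(N_0),\psi(N_1))|\le e^2\rho\Lambda\,\|\phi\|_1\|\psi\|_1.\tag{A.2}$$

*Proof.* Let $\phi_l$ and $\psi_l$ be the Hermite components of degree $l$. The covariance is at most $\sum_{l\ge1}\rho^l\|\phi_l\|_2\|\psi_l\|_2$ in absolute value, and $\rho^l\le(\rho/\theta)\theta^l$. By Cauchy–Schwarz, the sum is at most $(\rho/\theta)\|T_{\sqrt\theta}\phi\|_2\|T_{\sqrt\theta}\psi\|_2$. Hypercontractivity gives (A.1).

Interpolation gives $\|\phi\|_{1+\theta}\le\|\phi\|_1(\|\phi\|_2/\|\phi\|_1)^{2\theta}$, and likewise for $\psi$. Taking $\theta=1/\Lambda$ gives (A.2). ∎

This way of tuning the exponent goes back to Kahn et al. (1988). The next lemma is the main step. It shows that a function with small drift has increments of average size $O(K\log H)$, even after each step is weighted by its surprisal.

**Lemma A.2.** *Let $(X_0,X_1)$ and $(X_1,X_2)$ have the same law, with conditional density $\tilde p(y\mid x)\le K$ with respect to $\lambda$. Let $V$ take values in $[0,H]$, and put*
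$$V_t=V(X_t),\qquad D_t=V_t-V_{t-1},\qquad \ell_t=2+\log\frac K{\tilde p(X_t\mid X_{t-1})},\qquad \delta=\mathbb E\big|\mathbb E[D_2\mid X_0,X_1]\big|.$$
*Then, for every $M\ge\log(1+H)$,*
$$\mathbb E\big[(\min(\ell_1,M)+\ell_2)\,|D_2|\big]\lesssim\Theta:=KM(1+\delta).$$

*Proof.* Note that $K\ge1$ and $M\ge1$.

*Step 1: quantile levels.* Let $k=\lceil2K\rceil$. Let $z_1,\dots,z_k$ be the values at the points $(i-1/2)/k$ of the quantile function of $V$ under $\lambda$. We call them levels and count them with multiplicity. If an interval $I$ contains $j$ levels, its preimage under the quantile function is an interval containing $j$ grid points. Hence $\lambda(V\in I)\le(j+1)/k$.

Let $\chi(x,y)$ be the number of levels between $V(x)$ and $V(y)$, endpoints included. For fixed $x$, the condition $\chi(x,y)\le j$ confines $V(y)$ to an interval containing at most $2j$ levels. Therefore
$$\lambda\{y:\chi(x,y)\le j\}\le\frac{2j+1}k,\qquad \int e^{-\chi(x,y)}\lambda(dy)\le\frac1k\Big(1+\frac2{e-1}\Big).$$
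Writing $\chi=\chi(X_0,X_1)$, we obtain
$$\mathbb P(\chi\ge1\mid X_0)\ge\tfrac12,\qquad\mathbb E[e^{\ell_1-\chi}\mid X_0]\le9.\tag{A.3}$$

*Step 2: convex functions of $V$.* For convex $F$ with subgradient $F'$, let $\mathrm{Br}_F(z,z')=F(z')-F(z)-F'(z)(z'-z)\ge0$. Since $V_1$ and $V_2$ have the same law,
$$\mathbb E\,\mathrm{Br}_F(V_0,V_1)=\mathbb E\,\mathrm{Br}_F(V_1,V_2)=-\mathbb E[F'(V_1)D_2]\le\delta\sup_{[0,H]}|F'|.\tag{A.4}$$
Define $F_i$ by $F_i(z_i)=F_i'(z_i)=0$ and $F_i''(z)=1/(1+|z-z_i|)$. Then $|F_i'|\le M$ on $[0,H]$. So $G=\sum_i\mathrm{Br}_{F_i}(V_0,V_1)$ satisfies $\mathbb EG\le kM\delta\lesssim\Theta$.

Taylor's formula gives
$$\mathrm{Br}_{F_i}(V_0,V_1)=D_1^2\int_0^1\frac{1-s}{1+|V_0+sD_1-z_i|}\,ds.$$
If $z_i$ lies between $V_0$ and $V_1$, this is at least $D_1^2/(2+2|D_1|)\ge(|D_1|-1)/2$. For any $i$, with $b=1+|V_0-z_i|$, it is at least
$$D_1^2\int_0^1\frac{1-s}{b+s|D_1|}\,ds=(b+|D_1|)\log\Big(1+\frac{|D_1|}b\Big)-|D_1|\ge\frac{|D_1|}2\log\Big(1+\frac{|D_1|}b\Big).$$
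The last step uses $\log(1+u)\ge2u/(2+u)$. Put $b_t=\min_i|V_t-z_i|$. We have shown that
$$\chi|D_1|\le k+2G,\qquad|D_1|\log\Big(1+\frac{|D_1|}{1+b_0}\Big)\le2G.\tag{A.5}$$

*Step 3: the current surprisal.* If $\chi\ge1$, then $b_0\le|D_1|$. By (A.3) and (A.5), $\mathbb Eb_0\le2\mathbb E[\chi|D_1|]\lesssim\Theta$.

The inequality $st\le s\log(1+s)+e^t$ holds for $s\ge0$ and real $t$. It gives
$$\ell_1|D_1|\le\chi|D_1|+|D_1|\log\Big(1+\frac{|D_1|}{1+b_0}\Big)+(1+b_0)e^{\ell_1-\chi}.$$
By (A.3) and (A.5), $\mathbb E[\ell_2|D_2|]=\mathbb E[\ell_1|D_1|]\lesssim\Theta$.

We also have $\ell_1b_0\le\chi|D_1|+b_0e^{\ell_1-\chi}$ and $b_1\le b_0+|D_1|$. Hence $\mathbb E[\ell_1b_1]\lesssim\Theta$.

*Step 4: the previous surprisal.* Let $z_*$ be a level nearest to $V_1$. Then
$$|D_2|\le b_1+|V_2-z_*|\le2b_1+\operatorname{sgn}(V_1-z_*)D_2+\sum_i\mathrm{Br}_{|\cdot-z_i|}(V_1,V_2).$$
Multiply by $\min(\ell_1,M)$, which is a nonnegative function of $(X_0,X_1)$, and take expectations. By (A.4),
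$$\mathbb E[\min(\ell_1,M)|D_2|]\le2\mathbb E[\ell_1b_1]+M\delta+Mk\delta\lesssim\Theta.\qquad∎$$

**Proof of Theorem 4.2(i).** Put $L=\log(eKH)$. Since values lie in $[0,1]$, we may assume that $\rho KL\le c_0$ for a small absolute constant $c_0$. All integrals over states are with respect to $\lambda$.

*Step 1: a stationary process.* Run $\pi$ along the two-sided process $N$. At each step, independently with probability $1-\gamma$, restart $X$ from $\nu$. This defines a stationary Markov process $(X_t,N_t)$. Given the past, $X_{t+1}$ is independent of $N_{t+1}$ and has a density $p(\cdot\mid X_t,N_t)\le K$. The time since the last restart is geometric, so
$$\mathcal J(\pi)=\mathbb E\,r_\pi(X_0,N_0),\qquad r_\pi(x,z)=\int r(x,a)\,\pi(da\mid o,z).$$

Let $\bar p$ and $\bar r$ be the $\mu$-averages of $p$ and $r_\pi$. Let $V$ be the unnormalized value function of $\bar\pi$, so that $0\le V\le H$. Its Bellman equation reads
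$$\int\bar p(y\mid x)V(y)\,dy-V(x)=\mathcal J(\bar\pi)-\bar r(x)\in[-1,1].\tag{A.6}$$

*Step 2: the null variable given the state.* Let $g\le K$ be the density of $X_t$. The joint density of $(X_1,N_0)$ with respect to $\lambda\otimes\mu$ is at most $K$. Hence $N_0$ given $X_1=x$ has a $\mu$-density $f_x\le K/g(x)$.

Applying one step of the autoregression, $N_1$ given $X_1=x$ has a density $h_x\le K/g(x)$. It satisfies $\int(h_x-1)\psi\,d\mu=\operatorname{Cov}(f_x(N_0),\psi(N_1))$. Using (A.1) with $\theta=1$ and with $\theta=\rho$ gives
$$\|h_x-1\|_2\le\rho\sqrt{K/g(x)},\qquad\|h_x\|_2\le1+(K/g(x))^\rho.\tag{A.7}$$
The first inequality yields
$$|\mathcal J(\pi)-\mathbb E\bar r(X_0)|\le\rho\int\sqrt{Kg}\le\rho\sqrt K.$$

*Step 3: three consecutive states.* For states $(w,x,y)$, put $\phi=h_w\,p(x\mid w,\cdot)$ and $\psi=p(y\mid x,\cdot)$. Then $\|\psi\|_1=\bar p(y\mid x)$. Also $\|\phi\|_1=\tilde p(x\mid w)\le K$, where $\tilde p$ is the conditional density of $X_1$ given $X_0$. Define the probability densities
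$$\tau(w,x,y)=g(w)\,\mathbb E[\phi(N_0)\psi(N_1)],\qquad\sigma(w,x,y)=g(w)\,\tilde p(x\mid w)\,\bar p(y\mid x).$$
The first is the density of $(X_0,X_1,X_2)$, and $\tau-\sigma=g(w)\operatorname{Cov}(\phi(N_0),\psi(N_1))$. Set
$$\mathcal E=\iiint|\tau-\sigma|\,|V(y)-V(x)|\le2H.$$

Define $D_2$ and $\delta$ as in Lemma A.2. The densities $\tau$ and $\sigma$ have the same $(w,x)$-marginal, so (A.6) gives $\delta\le1+\mathcal E$. Since $\mathbb ED_2=0$, it also gives $|\mathcal J(\bar\pi)-\mathbb E\bar r(X_1)|\le\mathcal E$. Thus
$$|\mathcal J(\pi)-\mathcal J(\bar\pi)|\le\rho\sqrt K+\mathcal E.\tag{A.8}$$

*Step 4: rare triples.* Let $\eta=1/(KH^2)$. Call a triple rare if one of $g(w)$, $g(x)$, $\tilde p(x\mid w)$ and $\bar p(y\mid x)$ is below $\eta$. The rare triples have $\sigma$-probability at most $4\eta$.

Since $\phi\le K^2/g(w)$ and $\psi\le K$, inequality (A.1) with $\theta=1$ gives $|\tau-\sigma|\le\rho K^{3/2}\sqrt\sigma$. By Cauchy–Schwarz, the rare triples contribute at most $H\rho K^{3/2}\sqrt{4\eta}=2\rho K$ to $\mathcal E$.

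*Step 5: the other triples.* Here (A.7) bounds both $\|h_w\|_2$ and $\|h_x\|_2$ by $1+e^{2\rho L}\le3$. Consequently $\tilde p(y\mid x)=\int h_x\psi\,d\mu\le3\sqrt{K\bar p(y\mid x)}$, and
$$\frac{\|\phi\|_2}{\|\phi\|_1}\le\frac{3K}{\tilde p(x\mid w)},\qquad\frac{\|\psi\|_2}{\|\psi\|_1}\le\sqrt{\frac K{\bar p(y\mid x)}}\le\frac{3K}{\tilde p(y\mid x)}.$$
The quantity $\Lambda$ in Lemma A.1 therefore satisfies
$$\Lambda\le1+\log3+\tfrac32\log(K/\eta)\le3L\qquad\text{and}\qquad\Lambda\le\ell_1+\ell_2,$$
where $\ell_1$ and $\ell_2$ are evaluated at $(w,x,y)$.

For small $c_0$, (A.2) gives $|\tau-\sigma|\le e^2\rho\Lambda\sigma\le\sigma/2$. Hence $\sigma\le2\tau$, and
$$|\tau-\sigma|\le2e^2\rho\,\{\min(\ell_1,3L)+\ell_2\}\,\tau.$$
Lemma A.2 with $M=3L$ now gives
$$\mathcal E\le2\rho K+C\rho KL(2+\mathcal E).$$
Choose $c_0\le1/(2C)$. Since $\mathcal E$ is finite, it follows that $\mathcal E\lesssim\rho KL$. Substituting in (A.8) completes the proof. ∎

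**Proof of the upper bound in Theorem 4.3.** The argument adapts the use of entropy contraction in distributed correlation estimation (Hadar et al., 2019).

Under $\pi$, let $\mathcal H_t=(X_0,A_0,\dots,X_t)$, and let $I_t=I(N_t;\mathcal H_t)$ be the mutual information. Then $I_0=0$. The variables $\mathcal H_{t+1}$ and $N_{t+1}$ are independent given $N_t$. Entropy contraction and the chain rule give
$$I_{t+1}\le\rho^2I(N_t;\mathcal H_{t+1})=\rho^2\{I_t+I(N_t;A_t\mid\mathcal H_t)\}\le\rho^2(I_t+\log B).$$
The last step holds because each $\pi(\cdot\mid o,z)$ has divergence at most $\log B$ from the uniform law. Data processing also gives $I_{t+1}\le I(N_{t+1};N_t)=-\frac d2\log(1-\rho^2)$. Hence $I_t\le\frac43\rho^2\min(d,\log B)$.

Given $\mathcal H_t$, the action under $\pi$ is obtained by passing the conditional law of $N_t$ through $\pi(\cdot\mid O_t,\cdot)$. Under $\bar\pi$, the law $\mu$ is passed through the same kernel. By data processing and the chain rule, the two laws of $(\mathcal H_t,A_t)$ have divergence at most $\sum_{s=1}^tI_s$.

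Pinsker's inequality bounds the difference of the mean rewards at time $t$ by $\rho\sqrt{t\min(d,\log B)}$. Finally, $(1-\gamma)\sum_t\gamma^t\sqrt t\le\sqrt H$ by Jensen's inequality. ∎

### B Lower Bounds

**Proof of Proposition 3.1.** Label the states $1,\dots,k$. Mix the initial law with the uniform law, giving the latter weight $\varepsilon$. Mix each transition with the uniform law, giving the latter weight $\varepsilon/H$.

Under any policy, the two models can be coupled to agree through time $t$ except with probability $\varepsilon+t\varepsilon/H$. So values change by at most $2\varepsilon$. Every state now has probability at least $\varepsilon/(Hk)$ at every time.

Set $\pi^b(a\mid s)=1+\frac12\cos(2\pi sa)$. Let $W_t$ equal $S_t$ with probability $1/k$, and be uniform otherwise. The Markov, proxy and density conditions hold by construction. For any policy with $Q$-function $Q(s,z,a)$, a bounded bridge is
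$$q(w,z,a)=kQ(w,z,a)-\frac{k-1}k\sum_sQ(s,z,a).$$

It remains to check completeness. Since $N$ is independent of all other variables, we may omit it from the conditioning. Suppose that $\mathbb E[h(S_t)\mid A_{t-1},A_t]=0$, and put $h_a(s)=\pi^b(a\mid s)h(s)$. For almost all $(a',a)$,
$$\sum_{s'}\mathbb P(S_{t-1}=s')\,\pi^b(a'\mid s')\sum_s\mathbf P(s\mid s',a')\,h_a(s)=0.$$
On each letter interval, the transition kernel is constant in $a'$, and the analytic functions $\pi^b(\cdot\mid s')$ are linearly independent. So every inner sum vanishes.

Every state of the original counter model is the successor of some state. For states with an empty unfinished block, this follows from $\xi(b,b,b)=0$. Therefore, for every $s$,
$$(1-\varepsilon/H)\,h_a(s)+(\varepsilon/H)\,k^{-1}\textstyle\sum_{s''}h_a(s'')=0.$$
Averaging over $s$ shows that the second term is zero. Hence $h_a=0$ and $h=0$. ∎

Taking $\varepsilon$ to be one eighth of the price, we see that it suffices to prove the lower bounds of Theorems 4.2 and 4.3 for counter models.

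We use policies that compute a letter from $N_t$ and play uniformly on its interval. These have density $|\Sigma|$. Let $\xi_i$ be the value of $\xi$ on block $i\ge1$, and let $\mathcal G_i=\sigma(N_t:t\le3i-1)$.

**Lemma B.1.** *Suppose that $\beta,v>0$ satisfy, for every $i$,*
$$\mathbb E[\xi_i\mid\mathcal G_{i-1}]\ge\beta\,\mathbb E[\xi_i^2\mid\mathcal G_{i-1}],\qquad\mathbb P\big(\mathbb E[\xi_i^2\mid\mathcal G_{i-1}]\ge v\big)\ge\tfrac23.\tag{B.1}$$
*Then $\mathcal J(\pi)-\frac12\ge c\min(1,Hv/m^2)\min(1,m\beta)$.*

*Proof.* Let $Y_j$ be the counter after $j$ blocks. Put $J_i=\mathbf 1\{|Y_{i-1}|<m\}$ and $U_j=\sum_{i\le j}\mathbb E[J_i\xi_i^2]$. The conditional drift is nonnegative, so
$$\mathbb EY_j\ge\beta U_j,\qquad\mathbb EY_j^2=U_j+2\sum_{i\le j}\mathbb E[J_iY_{i-1}\xi_i]\le U_j+2m\,\mathbb EY_j.$$

If $\mathbb P(|Y_j|=m)\ge1/3$, then $\mathbb EY_j^2\ge m^2/3$. Otherwise $\mathbb P(J_i=1)\ge2/3$ for all $i\le j$, and (B.1) gives $U_j\ge jv/3$. In both cases,
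$$(1/\beta+2m)\,\mathbb EY_j\ge\tfrac13\min(m^2,jv).$$
Thus $\mathbb EY_j/m\ge\frac19\min(1,jv/m^2)\min(1,m\beta)$.

The reward at time $t$ is $(1+Y_{\lfloor t/3\rfloor}/m)/2$, and its mean is at least $1/2$. The times $t\ge3\lceil H\rceil$ carry weight $\gamma^{3\lceil H\rceil}\ge2^{-9}$, which proves the claim. ∎

**Lemma B.2.** *Let $Z_1,Z_2,Z_3$ be consecutive values of one coordinate of $N$. For $u\ge0$, put*
$$\zeta_u=\operatorname{sgn}(\rho)\,\big(\mathbf 1\{Z_2>u\}-\mathbf 1\{Z_3>u\}\big).$$
*Then, for every $x\ge\max(1,u)$,*
$$\mathbb E[\zeta_u\mid Z_1=x]\ge c\min\{1,|\rho|\max(1,u^2)\}\;\mathbb E[\zeta_u^2\mid Z_1=x].$$

*Proof.* Let $\Phi$ be the standard normal distribution function, and put $w_s=(u-sx)/\sqrt{1-s^2}$. Given $Z_1=x$, the two indicators have means $1-\Phi(w_\rho)$ and $1-\Phi(w_{\rho^2})$. For $|s|\le1/2$,
$$-\partial_sw_s=(x-su)(1-s^2)^{-3/2}\ge x/2.$$
Since $|\rho-\rho^2|\ge|\rho|/2$, we get $\operatorname{sgn}(\rho)(w_{\rho^2}-w_\rho)\ge|\rho|x/4$. So the conditional mean of $\zeta_u$ is $a-b$, where $a\ge b$ are the two means in decreasing order.

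The derivative of $\log\{\Phi(w)/(1-\Phi(w))\}$ is at least the normal hazard rate at $|w|$, and hence at least $\max(1/2,|w|)$. The difference $\omega$ between the log-odds of $a$ and $b$ therefore satisfies $\omega\ge|\rho|x/8\ge|\rho|/8$.

Now let $u\ge1$. If $|\rho|x>u/2$, the same bound gives $\omega\ge1/16$. If $|\rho|x\le u/2$, then $w_\rho$ and $w_{\rho^2}$ are both at least $u/2$, so $\omega\ge|\rho|u^2/8$. In all cases, $\omega\ge\min\{1,|\rho|\max(1,u^2)\}/16$.

One of the ratios $a/b$ and $(1-b)/(1-a)$ is at least $e^{\omega/2}$. Hence
$$a-b\ge\tanh(\omega/4)\min(a+b,\,2-a-b).$$
This minimum is at least the conditional probability that the two indicators differ. ∎

**Proof of Theorem 4.2(ii).** Assume $\rho\ne0$. Take $\Sigma=\{0,1\}$ and
$$\xi(b_1,b_2,b_3)=\operatorname{sgn}(\rho)\,b_1(b_2-b_3),\qquad m=\min\{\lfloor(K-7)/14\rfloor,\lfloor\sqrt H\rfloor\}.$$
The model has $7(2m+1)\le K$ states, and $K_*/35\le m\le K_*$. Use the letter $\mathbf 1\{N_t^{(1)}>u\}$, where
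$$u^2=1+\tfrac1{21}\log(H/m^2).$$
By Lemma B.2 and the Markov property, the first condition in (B.1) holds with $\beta=c\min(1,|\rho|u^2)$.

For the second condition, note that the one-dimensional transition density is at least $e^{-7u^2}$ on $[-2u,2u]^2$. The value of $N^{(1)}$ just before a block lies in $[-1,1]$ with probability greater than $2/3$. On that event, the block falls in $(u,u+1]^2\times[-1,0]$ with conditional probability at least
$$v=e^{-21u^2}=e^{-21}m^2/H,$$
and then $\xi_i^2=1$.

Lemma B.1 gives a gain of at least $c\min(1,|\rho|mu^2)$ over the value $1/2$ of every policy in $\Pi_B$. Since $u^2\ge\log(eH/K_*^2)/21$, this proves (ii).

For $21\le K\le21H^{1/3}$, we have $K_*\asymp K$ and $\log(eH/K_*^2)\asymp\log(eKH)\asymp\log H$. The final assertion of the theorem follows. ∎

**Proof of the lower bound in Theorem 4.3.** Assume $\rho\ne0$. Let $d'=\min(d,\lfloor\log_3B\rfloor)$ and $m=\lfloor\sqrt H\rfloor$. The letter records which of $(-\infty,0]$, $(0,1]$ and $(1,\infty)$ contains each of the first $d'$ coordinates of $N_t$. Thus $|\Sigma|=3^{d'}\le B$.

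For a block $(Z_1,Z_2,Z_3)$ of values of $N$, put
$$\zeta^{(l)}=\operatorname{sgn}(\rho)\,\mathbf 1\{Z_1^{(l)}>1\}\big(\mathbf 1\{Z_2^{(l)}>0\}-\mathbf 1\{Z_3^{(l)}>0\}\big),\qquad E=\{l\le d':\zeta^{(l)}\ne0\}.$$
There is an absolute constant $c_1>0$ such that $\mathbb P(l\in E\mid\mathcal G_{i-1})\ge c_1$ whenever coordinate $l$ lies in $[-3,3]$ just before the block. Define
$$\xi=\operatorname{sgn}\Big(\sum_l\zeta^{(l)}\Big)\,\mathbf 1\{|E|\ge c_1d'/4\}.$$
This is a function of the three letters, and it satisfies (3.2).

Given $\mathcal G_{i-1}$ and $E$, the nonzero $\zeta^{(l)}$ are independent signs. By Lemma B.2 with $u=0$, each has mean at least $c|\rho|$.

Let $f_y(s)$ be the expected sign of a sum of $y\ge1$ independent signs with mean $s$. Then $f_y(0)=0$. With $S'$ denoting a sum of $y-1$ such signs, the central binomial estimate gives
$$f_y'(s)=y\big\{\mathbb P(S'=0)+\tfrac12\mathbb P(|S'|=1)\big\}\ge c\sqrt y\,(1-s^2)^{y/2}.$$
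So $f_y(s)\ge c\min(1,s\sqrt y)$. The expected sign is nondecreasing in each mean. Hence the first condition in (B.1) holds with $\beta=c\min(1,|\rho|\sqrt{d'})$.

By Markov's inequality, with probability at least $2/3$, at least half of the $d'$ coordinates lie in $[-3,3]$ just before the block. On that event, $\mathbb E[|E|\mid\mathcal G_{i-1}]\ge c_1d'/2$. Since $|E|\le d'$, the conditional probability that $|E|\ge c_1d'/4$ is then at least $c_1/4$. A nonempty sum of independent signs with nonnegative means is positive with probability at least $1/4$. So the second condition in (B.1) holds with $v=c_1/16$.

Lemma B.1 gives a gain of at least $c\min(1,|\rho|\sqrt{Hd'})$. Finally, $d'\asymp\min(d,\log B)$. ∎

**Proof of Theorem 4.4.** For $\pi\in\Pi_B^+$, write $\mathbb E_\pi[2A_t-1\mid N_t=z]=(1-1/B)f(z)$. Then $|f|\le1$, and every measurable $f$ with $|f|\le1$ arises from some policy. From (3.1),
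$$\mathcal J(\pi)=\tfrac12-\tfrac\gamma2(1-1/B)^2\,\mathbb E[f(N_0)f(N_1)].$$

Fix $s\in(0,1/4]$. For a unit vector $u$, let $u^\top N_t$ be a standard Gaussian autoregression with coefficient $-s$. Let the orthogonal components be i.i.d. standard Gaussian over time and independent of it. Write $P_u$ for the resulting law of the log.

Let $f_l$ be the orthonormal Hermite coefficients of $\mathbb E[f(N_0)\mid u^\top N_0]$. Then
$$-\mathbb E[f(N_0)f(N_1)]=-\sum_{l\ge0}(-s)^lf_l^2\le sf_1^2+s^3.$$
The vector $\mathbb E[f(N_0)N_0]$ has norm at most $\sqrt{2/\pi}$. Let $\hat u$ be its direction, chosen arbitrarily if the vector is zero. Then $f_1^2\le(2/\pi)(\hat u^\top u)^2$.

The choice $f(z)=\operatorname{sgn}(u^\top z)$ gives $-\mathbb E[f(N_0)f(N_1)]=(2/\pi)\arcsin s\ge2s/\pi$. Since $1/(2\pi)>1/16\ge s^2$, a learned policy has regret at least $cs$ outside the event $E_u=\{(\hat u^\top u)^2>3/4\}$.

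Choose a set $\mathcal U$ of unit vectors with pairwise $|u^\top u'|\le1/2$, with $|\mathcal U|\ge2$ and $\log|\mathcal U|\ge cd$. By Hoeffding's inequality and a union bound, $\lfloor e^{d/16}\rfloor$ normalized random sign vectors are so separated with positive probability. For small $d$, take two orthogonal vectors. The events $E_u$, $u\in\mathcal U$, are disjoint.

Let $P_0$ be the law of the log when $N$ is i.i.d. Then
$$\mathrm{KL}(P_u\|P_0)=-\tfrac12n(T+1)\log(1-s^2)\le n(T+1)s^2.$$
Suppose that the average of $P_u(E_u)$ over $\mathcal U$ is at least $3/4$. The average of $P_0(E_u)$ is at most $1/|\mathcal U|$. As in Fano's inequality, data processing and convexity then give
$$n(T+1)s^2\ge\mathrm{KL}\big(\mathrm{Ber}(3/4)\,\|\,\mathrm{Ber}(1/|\mathcal U|)\big)\ge\tfrac16\log|\mathcal U|.$$
This fails for $s=\min\{1/4,\,c'\sqrt{d/(n(T+1))}\}$ with $c'$ small. So some $u$ has $P_u(E_u)<3/4$, and the expected regret under that $u$ is at least $cs/4$. ∎

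### C Remaining Proofs

**Proof of Proposition 3.2.** Implement both mixtures by tossing, at each step, an independent coin that shows heads with probability $\varepsilon$. On heads, use $\pi$ or $\bar\pi$ respectively.

Condition on the coins. Until the first head, the trajectory is independent of $N$, so at that step $\pi$ acts as $\bar\pi$. The mean rewards at time $t$ therefore agree unless two heads occur by time $t$. This has probability at most $\binom{t+1}2\varepsilon^2$. Finally, $(1-\gamma)\sum_t\gamma^t\binom{t+1}2=\gamma H^2$. ∎

**Proof of Theorem 4.1.** If $N$ is i.i.d., then $N_t$ is independent of $(X_0,A_0,\dots,X_t)$. So $\pi$ and $\bar\pi$ induce the same law of states and actions.

Suppose $N$ is not i.i.d. Then some finite measurable partition of its range turns it into a letter process that is not i.i.d. Hence there is a word $w_1\cdots w_j$ whose probability differs from the product of its letter probabilities by some $2\varepsilon>0$.

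Consider the following finite-state model, in which $O$ is constant. It stores the letters of the first $t$ actions and pays nothing meanwhile. It then compares the empirical frequency of the word with the product of the empirical frequencies of its letters. It pays $1$ forever if they differ by more than $\varepsilon$, and $0$ otherwise.

Under the policy that plays the letters of $N$, the ergodic theorem shows that the probability of payment tends to $1$ as $t\to\infty$. Under any policy in $\Pi_\infty$, the letters are i.i.d., and each of these frequencies has variance at most $2j/(t-j+1)$. The probability of payment then tends to $0$, uniformly over such policies.

The price is therefore at least $\gamma^t(1-o(1))$, where the $o(1)$ term vanishes as $t\to\infty$ and does not depend on $\gamma$. Let $\gamma\to1$ and then $t\to\infty$. ∎
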